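# WHICH SHARED POLICIES DEFEAT LOCAL CREDIT ASSIGNMENT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging a critic over teammates lowers the variance of each agent's policy-gradient term, yet under parameter sharing it can make the summed gradient arbitrarily noisier. This was recently shown for one tuned Bernoulli policy per team size, where exact averaging with optimal local baselines removes the harm. We strengthen the obstruction and determine where it occurs. For every team size, a three-action game defeats all local constant baselines at every proposal budget. Every rule based on agent-wise information can lose a factor of order $\sigma^{-2}$ against the best coefficients at reward-noise level $\sigma$, and this order is optimal. We then give a necessary and sufficient condition for the obstruction under an arbitrary shared policy. For $n$ agents sharing the mean of a $d$-dimensional isotropic Gaussian, we classify every case. The worst-case amplification is infinite for $d\le2$, finite but greater than one for $d=3$ and for $(n,d)=(2,4)$, and exactly one otherwise.

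## 1 INTRODUCTION

Credit-assignment methods for cooperative learning are usually analyzed one agent at a time (Kuba et al., 2021; Jafferjee et al., 2025). A shared actor follows the sum of the agents' terms, and the two views can disagree. Anonymous (2026, Theorem 1) constructs, for every team size, a bounded game in which locally optimal teammate marginalization multiplies the shared variance by more than $1+1/(16\sigma^2)$.

That construction fixes the baseline and uses a specially chosen Bernoulli policy. If each agent marginalizes exactly and also optimizes its baseline, the reversal disappears. One might therefore hope that better local tuning, or a generic policy, avoids the problem. We ask: *Which shared policies defeat local credit even after every local choice has been optimized?*

We answer this for one-step games with identical agents. The contributions are:

- **A stronger obstruction.** The reversal survives arbitrary local baselines for every team size and proposal budget, with the fewest possible actions (Theorem 1). We also find the optimal order of the loss over all local rules, including rules that may abstain (Theorem 2).
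- **An exact criterion.** Two conditions on inverse moments of the summed score decide whether a policy admits the obstruction (Theorem 3). For one-parameter exponential families with at least three score values, the obstruction is generic (Corollary 4).
- **A complete Gaussian classification.** Exact local credit is safe for every payoff if and only if $d\ge4$ and $(n,d)\ne(2,4)$ (Theorem 5).

## 2 Related Work

**Local-to-shared reversal.** The closest work is Anonymous (2026), whose estimator, noise normalization, and reciprocal payoff we use. Its Proposition 6 allows optimal local baselines, but only for odd teams and finite proposal budgets. Its Proposition 3 exhibits two critics with equal agent-wise laws and opposite shared effects. Theorem 2 develops that idea into matching minimax bounds with exact critics. Its Proposition 8 characterizes safety for Bernoulli policies at the value baseline using inverse binomial moments, and its Appendix C gives scalar Gaussian examples with a modest reversal.

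**Baselines and control variates.** Score-weighted optimal baselines are classical (Weaver and Tao, 2001). Kuba et al. (2021) and Ben-Gal and Tong (2026) analyze them per agent. Wu et al. (2018) pass from local to total optimality when scores are orthogonal. Zhao et al. (2026) show that, under shared parameters, an exact action-value control variate can be arbitrarily worse than a jointly optimized one. Our classification compares local credit with the uncorrected gradient, uniformly over payoffs.

**Dimension thresholds.** The function $|x|^{-2}$ is locally integrable from dimension three and superharmonic from dimension four. These facts are familiar from shrinkage estimation (Stein, 1981), and they underlie the two thresholds in Theorem 5.

## 3 Problem Setup: Local and Shared Optima

**Games.** Each of $n\ge2$ agents independently draws $a_i$ from a common policy on a standard Borel space. Its score $S_i=S(a_i)\in\mathbb R^d$ has mean zero and $0<\mathbb E|S_i|^2<\infty$. Write
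$$T=\sum_iS_i,\qquad \mathcal I=\mathbb E|T|^2,\qquad \|Z\|^2=\mathbb E|Z|^2,\qquad V(Z)=\operatorname{tr}\operatorname{Cov}(Z).$$
A *game at noise level* $\sigma\in(0,1]$ has outcome $Y=Q(\mathbf a)+\varepsilon\in[0,1]$, where $\varepsilon$ is an independent fair sign times $s=\sigma/8$. The critic is the exact payoff $Q$, and $q_i=\mathbb E[Q\mid a_i]$.

**Estimators.** Let $\bar Q_i$ average $Q$ over $K$ teammate proposals with $a_i$ fixed. Given $(\mathbf a,\varepsilon)$, each agent's proposals are iid from the teammate policy, and different agents' proposals may be coupled. For $K=\infty$, set $\bar Q_i=q_i$. Define
$$x_i(b,\lambda)=S_i\{Y-b-\lambda(Q-\bar Q_i)\},\qquad G=\sum_ix_i(b_i,\lambda_i),\qquad X_B=T(Y-B).$$
The raw gradient $X$ is $X_B$ at the variance-minimizing constant $B$.

**The local optimum.** The term $x_i$ is the sum of four uncorrelated vectors: $S_i(q_i-b)$, $(1-\lambda)S_i(Q-q_i)$, $\lambda S_i(\bar Q_i-q_i)$ and $S_i\varepsilon$. With $D_i=\|S_i(Q-q_i)\|^2$, this gives
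$$V(x_i)=V\big(S_i(q_i-b)\big)+\{(1-\lambda)^2+\lambda^2/K\}D_i+s^2\|S_i\|^2 .$$
The minimum is attained at $b_i^*=\mathbb E[|S_i|^2Q]/\|S_i\|^2$ and $\lambda_K=K/(K+1)$, with $\lambda_\infty=1$. Call the resulting shared estimator $G^{\rm loc}$. If $D_i>0$, the minimizer is unique and strictly improves on every uncorrected local term.

**The shared comparison.** Put
$$L(Q)=\sum_i\min_bV\big(S_i(q_i-b)\big),\qquad R(Q)=\min_BV\big(T(Q-B)\big).$$
Each summand of $L$ is the squared distance from $S_iq_i$ to $\{c+bS_i:c\in\mathbb R^d,\ b\in\mathbb R\}$. Independence gives
$$V(X)=R+s^2\mathcal I,\qquad V(G^{\rm loc})=L+s^2\mathcal I\quad\text{when }K=\infty.\tag{1}$$
For a common coefficient $\lambda\ne0$ and any $B$, there are constants $b_i'$ with
$$\mathbb E[G\mid\mathbf a,\varepsilon]=T\varepsilon+(1-\lambda)T(Q-B)+\lambda\sum_iS_i(q_i-b_i').$$
Total variance and the triangle inequality then show, for all $K$, all baselines and every common $\lambda$, that
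$$V(G)\ge s^2\mathcal I+\big(|\lambda|\sqrt L-|1-\lambda|\sqrt R\big)_+^2.\tag{2}$$

## 4 Can Better Local Choices Remove the Obstruction?

We first let agents choose arbitrary baselines, and then let them use an arbitrary local decision rule.

**Theorem 1** (An obstruction that survives every baseline)**.** *For every $n\ge2$, there are a one-parameter policy on three actions and a payoff $Q$ that define a game at every noise level $\sigma\in(0,1]$, with $\mathbb E[x_i]=3/(16n)$ and $D_i>0$ for all $i$. For every $K\in\mathbb N\cup\{\infty\}$, all baselines $b_1,\dots,b_n$, and every common coefficient $\lambda$,*
$$\frac{V(G)}{V(X)}\ge1+\frac{\lambda^2}{2\sigma^2}.\qquad\text{In particular,}\qquad\frac{V(G^{\rm loc})}{V(X)}\ge1+\frac1{8\sigma^2}.$$
*At $K=\infty$, the last ratio is at most $1$ for every two-action policy and at most $1+16/\sigma^2$ for every policy, in every game.*

Thus neither the number of actions nor the order in $\sigma$ can be improved.

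**Local rules.** Take $K=\infty$. A *local rule* knows the policy, $\sigma$, and the $n$ separate laws of $(a_i,Q)$. It outputs $(b_i,\lambda_i)_{i\le n}$, possibly at random. These laws determine the distribution of every $x_i(b,\lambda)$, so the class contains every screen computed from agent-wise population moments. Consider two benchmarks:
$$V^{\rm opt}=\min_{\mathbf b,\boldsymbol\lambda}V(G),\qquad V^{\rm two}=\min\{V(X_{\mathbb EY}),\,V(G^{\rm loc})\}.$$
The second asks only whether to use local credit at all.

**Theorem 2** (The price of agent-wise information)**.** *There is an absolute constant $c>0$ such that, for every $n\ge2$, some one-parameter policy on five actions has the following property. For every $\sigma\in(0,1]$ and every local rule,*

*(a) some game at noise level $\sigma$ has $\mathbb E_{\rm rule}V(G)\ge c\,\sigma^{-2}V^{\rm opt}$;*

*(b) some game at noise level $\sigma$ has $\mathbb E_{\rm rule}V(G)\ge c\,\sigma^{-1}V^{\rm two}$.*

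*These games have nonzero gradient, and their value, shared-optimal and locally optimal baselines all equal $1/2$. Conversely, for every policy, one local rule guarantees $V(G)\le(1+16\sigma^{-2})V^{\rm opt}$ and another guarantees $V(G)\le8\sigma^{-1}V^{\rm two}$.*

Local abstention therefore limits the loss against $V^{\rm two}$ to order $\sigma^{-1}$, but cannot make it bounded.

## 5 Where Does the Obstruction Occur?

**The amplification factor.** Let $\Gamma$ be the least constant with $L(Q)\le\Gamma R(Q)$ for all bounded $Q$, and set $\Gamma=\infty$ if there is none. By Equation (1), exact local credit satisfies $V(G^{\rm loc})\le\max(1,\Gamma)V(X)$. It is *safe*, meaning $V(G^{\rm loc})\le V(X)$ in every game, exactly when $\Gamma\le1$. Two-action policies have $\Gamma=0$ (Appendix A). For all others, the main quantity is
$$\kappa=\operatorname*{ess\,sup}\ |S_1|^2\,\mathbb E\big[|T|^{-2}\mid a_1\big],\qquad\text{with }0\cdot\infty=0 .$$

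**Theorem 3** (An exact criterion for every shared policy)**.** *Suppose the policy is not concentrated on two actions. Then $\Gamma<\infty$ if and only if both of the following hold:*

*(i) $\kappa<\infty$;*

*(ii) if the scores lie on a line and $\Pr(T=0)=0$, then, treating scores as scalars, $\mathbb E[S_1/T\mid a_1]$ is almost surely affine in $S_1$.*

*If $\Gamma=\infty$, then for every $C$ there is a game, with nonzero local and shared gradients and all $D_i>0$, in which $V(G)>C\,V(X)$ for every $K$ and all baselines at the coefficient $\lambda_K$.*

**Corollary 4** (Standard policy classes)**.** *Fix $n\ge2$.*

*(a) If $\pi_\theta(a)\propto\pi_0(a)e^{\theta u(a)}$ has full support on a finite set and $u$ takes at least three values, then $\Gamma=\infty$ for all but finitely many $\theta\in\mathbb R$.*

*(b) If the score is scalar and has a Lebesgue density, then $\Gamma=\infty$.*

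*(c) A softmax policy $\pi$ with free logits on a finite set of at least three actions has $\Gamma=\infty$ if and only if every $n\pi(a)$ is an integer.*

For Gaussian policies we can also decide safety.

**Theorem 5** (The Gaussian classification)**.** *Let $n\ge2$ agents share the policy $\mathcal N(\theta,I_d)$ with parameter $\theta\in\mathbb R^d$. Then*
$$\begin{cases}\Gamma=\infty,&d\le2,\\ 1<\Gamma<\infty,&d=3\ \text{ or }\ (n,d)=(2,4),\\ \Gamma=1,&\text{otherwise.}\end{cases}$$

In the last case the local guarantee transfers to the shared gradient for every payoff, although the agents' scores are not orthogonal.

## 6 Conclusion

Neither optimal baselines nor any other use of agent-wise information removes the local-to-shared obstruction. Its occurrence is governed by inverse moments of the summed score. For Gaussian policies it ends in dimension three, and from dimension four exact local credit is safe, except for two agents in dimension four. The positive results concern covariance trace, exact marginalization, and identical agents in one-step games. We do not treat sequential games or learned covariances in Theorem 5.

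## APPENDIX ROADMAP

Appendices A and B prove Theorems 1 and 2. Appendix C proves Theorem 3 and Corollary 4, and Appendix D proves Theorem 5. The first two use $\rho=(1-1/n)^{n-1}$. Since $\log\rho=-1+\sum_{k\ge1}\{k(k+1)n^k\}^{-1}$, we have
$$e^{-1}\Big(1+\frac1{2n}\Big)\le\rho\le\frac12.\tag{3}$$

## A THREE ACTIONS DEFEAT EVERY BASELINE

**Purpose and proof idea.** As in Anonymous (2026), a reciprocal payoff makes the noiseless raw gradient constant. A local baseline removes only the part of an agent's term that is affine in its score. With three actions a second difference remains, and we bound it uniformly in $n$.

*Proof of Theorem 1.* Let the actions $1,0,-1$ have probabilities $3/(4n)$, $1-1/n$, $1/(4n)$. Tilt them by $e^{\theta a}$ and work at $\theta=0$. With $\delta=1/(2n)$,
$$S_i=a_i-\delta,\qquad T=\sum_ia_i-\tfrac12,\qquad\mathcal I=1-\tfrac1{4n}<1 .$$
Fix the payoff $Q=\frac12+\frac3{16T}$. Since $|T|\ge\frac12$, we have $Y\in[0,1]$. The identity $T(Q-\frac12)=\frac3{16}$ gives $R=0$ and, by exchangeability, $\mathbb E[x_i]=3/(16n)$. No score vanishes and $Q$ varies with every teammate's action, so $D_i>0$.

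**The second difference.** Put $u=\sum_{i\ge2}a_i-\frac12$ and $y_j=\mathbb E[(j-\delta)/(j+u)]$. On three points with masses $p_j$, the orthogonal complement of the affine functions is spanned by $(1/p_1,-2/p_0,1/p_{-1})$. Hence
$$L(1/T)=\frac{\Delta^2}{16/3+4/(n-1)},\qquad\Delta=y_1-2y_0+y_{-1}=\mathbb E\,\phi(u),\qquad\phi(u)=\frac{2(1+\delta/u)}{1-u^2}.$$
Here $\phi(\pm\frac12)=\frac83(1\pm\frac1n)$ and $\phi(-\frac32)=-\frac85(1-\frac1{3n})$. At every half-integer, $\phi\ge-\frac85(1+\frac1{3n})$.

With probability $\rho$, all teammates play $0$ and $u=-\frac12$. With the same probability exactly one does not, and then $u=\frac12$ or $-\frac32$ with conditional probabilities $\frac34$ and $\frac14$. Therefore
$$\Delta\ge\rho\Big(\frac{64}{15}-\frac8{15n}\Big)-(1-2\rho)\Big(\frac85+\frac8{15n}\Big)=\rho\Big(\frac{112}{15}+\frac8{15n}\Big)-\frac85-\frac8{15n}.$$
Equation (3) and $e^{-1}>0.367$ give $\Delta\ge1.14+1/n\ge\frac98(1+\frac3{4n})$. Also $\frac{16}3+\frac4{n-1}\le\frac{16}3(1+\frac3{4n})^2$. Thus $L(1/T)\ge243/1024$, and Equation (2) yields
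$$\frac{V(G)}{V(X)}\ge1+\lambda^2\,\frac{(3/16)^2}{(\sigma/8)^2}\cdot\frac{243}{1024}\ge1+\frac{\lambda^2}{2\sigma^2}.$$
The bound for $G^{\rm loc}$ follows from $\lambda_K\ge\frac12$.

**Sharpness.** With two actions, the scores lie on a line and every scalar function of the action is affine in the score, so $L=0$. For any policy, choosing $b=\frac12$ gives $L\le\mathcal I/4$. Both upper bounds follow from Equation (1). □

## B GAMES THAT NO LOCAL RULE CAN DISTINGUISH

**Purpose and proof idea.** One game pays when two agents' scores cancel, and the other pays when they agree. No single agent's law reveals which game is being played.

*Proof of Theorem 2.* Each agent is idle with probability $1-1/n$. Otherwise it is active and draws two independent fair signs $(J_i,\zeta_i)$. Exponential tilting gives the score $S_i=J_i$ when active and $S_i=0$ when idle, so $\mathcal I=1$. Split the agents into $U$ and $U'$ with $|U|=\lfloor n/2\rfloor$. For $\tau\in\{\pm1\}$ and $0<\beta\le1$, set $Q=\frac12+F/8$, where
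$$F=\begin{cases}\sigma J_i,&\text{only }i\text{ is active},\\ \zeta_i\zeta_j+\beta\zeta_i,&\text{only }i\in U\text{ and }j\in U'\text{ are active, and }J_iJ_j=\tau,\\0,&\text{otherwise.}\end{cases}$$
Then $Y\in[0,1]$. Given the active pair and any one action $a_k$, the product $J_iJ_j$ is a fair sign independent of $(\zeta_i,\zeta_j)$. So the law of $(a_k,Q)$ does not depend on $\tau$.

Sign symmetry gives $\mathbb EF=\mathbb E[S_k^2F]=\mathbb E[T^2F]=0$, which proves the claim about baselines. Moreover $\mathbb E[TF]=\rho\sigma>0$. For an active agent $k$,
$$f_k:=\mathbb E[F\mid a_k]=\rho\sigma J_k+\beta\vartheta\zeta_k\mathbf 1\{k\in U\},\qquad\vartheta=\frac{\rho|U'|}{2(n-1)}\in\Big[\frac\rho4,\frac\rho2\Big].$$

**Every choice is poor in one game.** Write $w_k=1-\lambda_k$, and let $V_\tau=V(8G)$ in game $\tau$. We have
$$8G=F\sum_kw_kS_k+\sum_k\lambda_kS_kf_k-\sum_k(8b_k-4)S_k+8T\varepsilon.\tag{4}$$
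Condition on all scores and expand in the orthonormal products of the signs $\zeta_k$. On a paying pair, the coefficient of $\zeta_i\zeta_j$ has square $(w_i+\tau w_j)^2$. When only $i\in U$ is active, the coefficient of $\zeta_i$ has square $(\lambda_i\beta\vartheta)^2$. Hence
$$V_\tau\ge\frac{\rho}{2n(n-1)}\sum_{i\in U,\,j\in U'}(w_i+\tau w_j)^2+\frac{\rho\beta^2\vartheta^2}n\sum_{i\in U}\lambda_i^2 .$$
Summed over $\tau$, the first term is at least $(2\vartheta/n)\sum_{i\in U}w_i^2$. Since $w_i^2+\lambda_i^2\ge\frac12$, $|U|\ge n/3$ and $\rho\ge1/e$, there is an absolute $c_0>0$ with
$$\frac{V_-}{\sigma^2}+\frac{V_+}m\ge c_0\min\Big\{\frac{\beta^2}{\sigma^2},\frac1m\Big\}\qquad\text{for all }m\ge\sigma^2.\tag{5}$$
A local rule has the same output law in both games, so Equation (5) also holds in expectation over the rule.

**The benchmarks.** In game $-$, $TF$ is $\sigma$ times an indicator, so $V(8X_{1/2})\le2\sigma^2$.

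For (a), take $\beta=1$. In game $+$, choose all $b_k=\frac12$, with $\lambda_k=0$ on $U$ and $\lambda_k=2$ on $U'$. The first term of Equation (4) vanishes on paying pairs and is bounded by $\sigma$. The second is $2\rho\sigma\sum_{j\in U'}S_j^2$, with variance at most $\sigma^2$. Thus $64V^{\rm opt}\le5\sigma^2$ in both games. Apply Equation (5) with $m=\sigma^2$.

For (b), take $\beta=\sqrt\sigma$. In game $+$, $V(8G^{\rm loc})\le\sum_k\|S_kf_k\|^2+\sigma^2\le3\sigma$. Apply Equation (5) with $m=\sigma$.

**Matching rules.** Every $G$ contains the uncorrelated term $T\varepsilon$, so $V^{\rm opt}\ge s^2\mathcal I$. The rule $G^{\rm loc}$ gives the first guarantee because $L\le\mathcal I/4$.

For the second, note that $V(G^{\rm loc})$ is locally known by Equation (1). If it is at most $s\mathcal I$, use $G^{\rm loc}$, which loses at most a factor $1/s$. Otherwise use $X_{\mathbb EY}$. Its variance is at most $\mathcal I<V(G^{\rm loc})/s$, so the loss is again at most $1/s=8/\sigma$. □

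## C THE EXACT CRITERION

**Purpose and proof idea.** Marginalization is a linear map from the raw gradient to the local terms, and $\kappa$ controls its norm. Passing from second moments to variances can fail only when the raw gradient can be nearly a nonzero constant.

*Proof of Theorem 3.* **Finite $\kappa$.** In this case $T\ne0$ almost surely on $\{S_i\ne0\}$. For a square-integrable vector $Z(\mathbf a)$, define
$$A_iZ=S_i\,\mathbb E\big[T\cdot Z/|T|^2\mid a_i\big],$$
with value zero where $S_i=0$. Conditional Cauchy–Schwarz gives $\|A_iZ\|^2\le\kappa\|Z\|^2$. For $Z=T(Q-B)$, we have $A_iZ=S_i(q_i-B)$.

Let $\hat T=T/|T|$, with $\hat T=0$ at $T=0$, and let $\eta$ be the largest eigenvalue of $\mathbb E[\hat T\hat T^{\mathsf T}]$. Since $Z$ is a scalar multiple of $\hat T$, we have $|\mathbb EZ|^2\le\eta\|Z\|^2$. If $\eta<1$, it follows that $\Gamma\le n\kappa/(1-\eta)$.

We have $\eta=1$ exactly when the scores lie on a line and $\Pr(T=0)=0$. In scalar notation,
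$$S_i(q_i-B)=A_i(Z-\mathbb EZ)+(\mathbb EZ)A_i1,\qquad A_i1=\mathbb E[S_i/T\mid a_i].$$
If $A_i1$ is affine in $S_i$, then $L\le n\kappa V(Z)$ for every $B$, so $\Gamma\le n\kappa$. Otherwise take $Q_M=T^{-1}\mathbf 1\{|T|>1/M\}$. As $M\to\infty$, $TQ_M\to1$ in $L^2$. Hence $R(Q_M)\to0$, whereas $L(Q_M)$ tends to $n$ times the positive squared distance from $A_11$ to the affine functions. Thus $\Gamma=\infty$.

**Infinite $\kappa$.** We first find a set $\mathcal C$ of actions on which the essential supremum defining $\kappa$ is infinite, and outside which $S$ is not almost surely constant.

If the law of $S$ has at least three support points, partition the actions into three sets of positive mass with disjoint score ranges. One of them works. If it has two support points, both are nonzero and $\kappa=\infty$ forces $\Pr(T=0)>0$. A zero sum uses both values, so the conditional inverse moment is infinite almost everywhere. One level set of $S$ splits into two parts of positive mass, and either part works.

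Restriction to the complement of $\mathcal C$ is injective on the finite-dimensional space $\{c+bS\}$. So $\|p\|\le C_0\|p\mathbf 1_{\mathcal C^c}\|$ on that space for some $C_0$. If $f$ vanishes outside $\mathcal C$, then
$$\|Sf\|\le\|Sf-p\|+\|p\|\le(1+C_0)\|Sf-p\|\qquad\text{for all such }p.\tag{6}$$
Put $k_M=\mathbb E[\min(|T|^{-2},M)\mid a_1]$. Given $A>0$, monotone convergence provides $M$ and a set $E\subset\mathcal C$ of positive mass on which $|S|^2k_M\ge A$. For $Q=\mathbf 1_E(a_1)\min(|T|^{-2},M)$, we have $q_1=\mathbf 1_Ek_M$. Taking $B=0$ and using Equation (6),
$$R\le\mathbb E[\mathbf 1_Ek_M],\qquad L\ge(1+C_0)^{-2}A\,\mathbb E[\mathbf 1_Ek_M]>0 .$$
Since $A$ is arbitrary, $\Gamma=\infty$.

**From payoffs to games.** Suppose $\Gamma=\infty$, fix $A>1$, and choose a bounded $Q$ with $L>AR$. Choose a vector $e$ with $e\cdot S\not\equiv0$ and put $Q_0=\sum_j\tanh(e\cdot S_j)$. This payoff has $e\cdot\mathbb E[S_iQ_0]>0$ and $D_i>0$. Adding a small nonzero multiple of $Q_0$ to $Q$ preserves $L>AR$ and makes all gradients and all $D_i$ nonzero.

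Rescale the payoff into $[\frac14,\frac34]$ and choose $\sigma$ with $s^2\mathcal I\le L/A$. Then $V(X)\le2L/A$, while Equation (2) gives $V(G)\ge L(1-A^{-1/2})^2/4$ for $\lambda\in[\frac12,1]$. Take $A$ large. □

*Proof of Corollary 4.* (a) The mean $\mathbb E_\theta u$ is strictly increasing, so $\Pr(T=0)>0$ for only finitely many $\theta$. Choose values $\min u=u_1<u_2<u_3$ and put $y_j=\mathbb E[S_1/T\mid u(a_1)=u_j]$. At every other $\theta$, condition (ii) requires the determinant with rows $(1,u_j,y_j)$ to vanish. This determinant is a ratio of finite real exponential sums in $\theta$. As $\theta\to-\infty$, $(y_1,y_2,y_3)\to(1/n,1,1)$, so its numerator is not identically zero. A nonzero real exponential sum has finitely many real zeros.

(b) Suppose $\Gamma<\infty$, and let $m(z)=\mathbb E[1/(z+T')]$ on the upper half-plane, where $T'=T-S_1$. By (i), $\mathbb E|x+T'|^{-1}<\infty$ for almost every score value $x$. At those points, dominated convergence gives $m$ the nontangential limit $\mathbb E[1/(x+T')]$. By (ii), some function $zm(z)-c-bz$ therefore has nontangential limit zero on a set of positive Lebesgue measure.

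Privalov's uniqueness theorem states that a holomorphic function with this property vanishes identically (Koosis, 1998, Chapter III). Letting $z\to i\infty$ gives $b=0$ and $c=1$. Thus $m(z)=1/z$ and $T'=0$ almost surely, a contradiction.

(c) The scores are nonzero and span at least two dimensions, and $T$ is the action-count vector minus $n\pi$. So $\Gamma=\infty$ exactly when $\Pr(T=0)>0$. □

## D THE GAUSSIAN CLASSIFICATION

**Purpose and proof idea.** This appendix proves Theorem 5. By translation, take $\theta=0$, so that $S_i=a_i$. We restate safety as a dual inequality and show that it passes from dimension $d\ge4$ to $d+1$. The base cases split into spherical harmonics, where exact trace formulas suffice. Write $\gamma_v=\mathcal N(0,vI_d)$ and $a=r\omega$ with $|\omega|=1$.

### D.1 Inverse moments and lower bounds

Integrating $|x|^{-2}=\frac12\int_0^\infty e^{-t|x|^2/2}dt$ against a Gaussian and changing variables gives, for $Z\sim\gamma_v$,
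$$\mathbb E|x+Z|^{-2}=\frac12\int_0^{1/v}(1-vt)^{d/2-2}e^{-t|x|^2/2}\,dt.\tag{7}$$
Likewise, $\mathbb E[(x+Z)/|x+Z|^2]$ is $x$ times the right side with $d+2$ in place of $d$. Set
$$y=\frac{r^2}{2(n-1)},\qquad w_d=\int_0^y(1-x/y)^{d/2-2}e^{-x}\,dx .$$
Then
$$\mathbb E[|T|^{-2}\mid a_1=a]=\frac{w_d}{r^2},\qquad\mathbb E[T/|T|^2\mid a_1=a]=\frac{w_{d+2}\,a}{r^2}.\tag{8}$$
We use the second identity only for $d\ge4$.

For $d\le2$, $w_d=\infty$. For $d\ge3$, $w_d$ is continuous in $y$, with limits $0$ at zero and $1$ at infinity. Theorem 3 therefore gives $\Gamma<\infty$ exactly when $d\ge3$. Moreover, $w_3\ge\int_0^y(1+\frac x{2y})e^{-x}dx>1$ for large $y$, whereas $w_d\le1$ for $d\ge4$.

Next we show $\Gamma\ge\sup w_d$ for $d\ge3$. Given $0<A<\sup w_d$, choose $M$ and a set $E$ of radii, of positive measure, on which $r^2k_M\ge A$. Let $H(\omega)=\omega_1\omega_2$ and
$$Q=H(a_1/|a_1|)\,\mathbf 1_E(|a_1|)\min(|T|^{-2},M).$$
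Then $q_1=H\mathbf 1_Ek_M$, and $a_1q_1$ is orthogonal to constants and to $a_1$. Hence $L\ge A\,\mathbb E[H^2\mathbf 1_Ek_M]\ge AR$ and $L>0$. This proves $\Gamma>1$ for $d=3$ and $\Gamma\ge1$ for $d\ge4$.

### D.2 A dual inequality

From now on $d\ge4$. Let $\mathcal G_d$ consist of the square-integrable vector fields $g$ with $\mathbb Eg=0$ and $\mathbb E[g\cdot a]=0$. For $g_i\in\mathcal G_d$, put $\Psi=\sum_ig_i(a_i)\cdot a_i$. The description of $L$ by distances gives
$$\sqrt{L(Q)}=\sup\Big\{\mathbb E[Q\Psi]:\sum_i\|g_i\|^2\le1\Big\}.\tag{9}$$
Call a vector field $Z$ a *lift* of $\Psi$ if $\mathbb EZ=0$ and $Z\cdot T=\Psi$. Since $\mathbb E\Psi=0$, a lift satisfies $\mathbb E[Q\Psi]=\mathbb E[(Q-B)T\cdot Z]$ for every $B$. Hence $\mathbb E[Q\Psi]\le\sqrt R\,\|Z\|$.

The least squared norm of a lift is
$$N(\Psi)=\mathbb E\frac{\Psi^2}{|T|^2}+\frac d{d-1}|m|^2,\qquad m=\mathbb E\frac{\Psi T}{|T|^2}.\tag{10}$$
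Indeed, the component along $T$ is forced, and the perpendicular component $Z_\perp$ must have mean $-m$. Thus
$$|m|^2=-\mathbb E\big[Z_\perp\cdot(I_d-\hat T\hat T^{\mathsf T})m\big]\le\sqrt{1-1/d}\,|m|\,\|Z_\perp\|,$$
with equality for $Z_\perp=-\frac d{d-1}(I_d-\hat T\hat T^{\mathsf T})m$. Consequently $\Gamma\le1$ follows from
$$N(\Psi)\le\sum_i\|g_i\|^2.\tag{11}$$

By exchangeability, $N=\sum_i\mathsf A(g_i,g_i)+\sum_{i\ne j}\mathsf C(g_i,g_j)$ for symmetric bilinear forms $\mathsf A,\mathsf C$. With $\bar g=n^{-1}\sum_ig_i$, the associated quadratic forms satisfy
$$N=n\big(\mathsf A+(n-1)\mathsf C\big)(\bar g)+\sum_i(\mathsf A-\mathsf C)(g_i-\bar g).$$
So it suffices to prove Equation (11) for $g_i=c_ig$, where $c=(1,\dots,1)$ or $c=(1,-1,0,\dots,0)$.

### D.3 Raising the dimension

**Lemma 6.** *For fixed $n$, if Equation (11) holds in dimension $d\ge4$, then it holds in dimension $d+1$.*

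*Proof.* Let $g\in\mathcal G_{d+1}$ and $g_i=c_ig$. The symmetric part of $\mathbb E[ga^{\mathsf T}]$ has trace zero, so it has zero diagonal in some orthonormal basis. Work in that basis.

For a set $J$ of $d$ coordinates, write $g^J=g'+g''$ with $g'=\mathbb E[g^J\mid a^J]$. The choice of basis ensures $g'\in\mathcal G_d$. So $\sum_ic_ig'(a_i^J)\cdot a_i^J$ has a lift $Z'\in\mathbb R^J$ that depends only on $(a_i^J)_i$ and satisfies $\|Z'\|^2\le|c|^2\|g'\|^2$. Put
$$Z''=\frac{T^J}{|T^J|^2}\sum_ic_i\,g''(a_i)\cdot a_i^J .$$
Given $(a_i^J)_i$, the summands are independent and centered. Hence $Z''$ is centered and orthogonal to $Z'$. Equation (8) and $w_d\le1$ give $\|Z''\|^2\le|c|^2\|g''\|^2$.

Thus $Z_J=Z'+Z''$ lifts $\sum_ic_ig^J(a_i)\cdot a_i^J$, with $\|Z_J\|^2\le|c|^2\|g^J\|^2$. Each coordinate lies in $d$ of the sets $J$. Therefore $Z=d^{-1}\sum_JZ_J$ lifts $\Psi$, and coordinatewise convexity gives $\|Z\|^2\le d^{-1}\sum_J\|Z_J\|^2\le|c|^2\|g\|^2$. □

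### D.4 Reduction of the base cases to traces

The base cases are $d=4$ with $n\ge3$, and $(n,d)=(2,5)$. Set $h=e^y$ in the first and $h=1+r^2$ in the second. Then $1-w_d\ge1/h$, because $w_4=1-e^{-y}$ and $1-x\le e^{-x}$ implies
$$w_d\le\frac y{y+d/2-2}\qquad(d>4).\tag{12}$$
For $\psi=g\cdot a$, define
$$\mathsf P=\mathbb E\frac{\psi^2}{r^2h}+\frac d{d-1}\Big|\mathbb E\frac{\psi a}{r^2}\Big|^2,\qquad\mathsf O=\mathbb E\frac{\psi(a_1)\psi(a_2)}{|T|^2},\qquad\mathsf M=\frac d{d-1}\Big|\mathbb E\frac{\psi\,w_{d+2}\,a}{r^2}\Big|^2 .$$
Equations (8) and (10) give $\mathsf A=\mathbb E[\psi^2w_d/r^2]+\mathsf M$ and $\mathsf C=\mathsf O+\mathsf M$. The field $g$ is a one-agent lift of $\psi$, so Equation (10) also gives $\|g\|^2\ge\mathbb E[\psi^2w_d/r^2]+\mathsf P$. It remains to show, when $\mathbb E\psi=0$, that
$$-\mathsf O\le\mathsf P\qquad\text{and}\qquad(n-1)\mathsf O+n\mathsf M\le\mathsf P.\tag{13}$$

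**One harmonic at a time.** These forms are continuous in the norm $\|\psi/r\|$. By the Funk–Hecke formula, they are diagonal in an expansion in spherical harmonics. So take $\psi=r^2h\,\varphi(r)H_\ell(\omega)$, where $H_\ell$ has degree $\ell$ and mean square one. For $\ell=1$ we may take $H_1=\sqrt d\,\omega_1$.

Let $\mu=r^2h\,\gamma_1$ and $e=1/r$, and use inner products in $L^2(\mu)$. Then
$$\mathsf O=(-1)^\ell\langle\varphi,\mathsf K_\ell\varphi\rangle,\qquad\mathsf P=\langle\varphi,\varphi\rangle+\mathbf 1_{\ell=1}\frac{\langle\varphi,e\rangle^2}{d-1},\qquad\mathsf M=\mathbf 1_{\ell=1}\frac{\langle\varphi,w_{d+2}e\rangle^2}{d-1}.$$
Here $\mathsf K_\ell$ has kernel $k_\ell(r,r')=\mathbb E_{\omega,\omega'}[k(r\omega-r'\omega')H_\ell(\omega)H_\ell(\omega')]$. In both base cases, Equation (7) gives
$$k(x)=\frac12\int_0^{1/(n-2)}e^{-t|x|^2/2}\,dt,$$
with infinite upper limit when $n=2$. As a mixture of Gaussian-kernel operators, $\mathsf K_\ell$ is positive semidefinite, with trace $t_\ell=\int k_\ell(r,r)\,d\mu$.

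Equation (13) follows from four inequalities:
$$\begin{aligned}
&\text{(C1)}&&(n-1)t_\ell\le1\quad\text{for }\ell\ge2,\\
&\text{(C2)}&&(n-1)\big\{t_0-\langle1,\mathsf K_01\rangle/\langle1,1\rangle\big\}\le1,\\
&\text{(C3)}&&t_1-\langle e,\mathsf K_1e\rangle/(d-1+\langle e,e\rangle)\le1,\\
&\text{(C4)}&&n\big\{c^2+\mathbb E[(w_{d+2}-c)^2h]/(d-1)\big\}\le1\quad\text{for some }c\in\mathbb R .
\end{aligned}$$
The norm of a positive operator is at most its trace, so (C1) handles $\ell\ge2$. For $\ell=0$, the constraint is $\langle\varphi,1\rangle=0$, and the braces in (C2) contain the trace on that subspace.

For $\ell=1$, the left side of (C3) is $\operatorname{tr}\{(\mathrm{Id}+e\otimes e/(d-1))^{-1}\mathsf K_1\}$, which gives $-\mathsf O\le\mathsf P$. Writing $w_{d+2}e=(w_{d+2}-c)e+ce$ and applying Cauchy–Schwarz shows that (C4) gives $n\mathsf M\le\mathsf P$. This suffices because $\mathsf O\le0$.

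**Two formulas.** We use Mehler's diagonalization of the Gaussian kernel (Rasmussen and Williams, 2006, Section 4.3.1). If $tv=p/(1-p)^2$ with $0<p<1$, then the kernel $e^{-t|a-a'|^2/2}$ on $L^2(\gamma_v)$ has eigenvalues $(1-p)^dp^j$ for $j\ge0$. The $j$th eigenspace is a radial Gaussian times the span of the scaled Hermite polynomials of total degree $j$.

Under rotations, this space is isomorphic to the homogeneous polynomials of degree $j$. So $H_\ell$ occurs once for each $j=\ell,\ell+2,\dots$, and its eigenvalues sum to $(1-p)^dp^\ell/(1-p^2)$. Integrating with $dt=(1+p)\,dp/\{v(1-p)^3\}$ gives
$$\int k_\ell(r,r)\,d\gamma_v=\frac1{2v}\int_0^{p_v}(1-p)^{d-4}p^\ell\,dp,\qquad\frac{p_v}{(1-p_v)^2}=\frac v{n-2},\tag{14}$$
where $p_v=1$ if $n=2$.

The Fourier transform of $|x|^{-2}$ is a positive multiple of $|\xi|^{2-d}$. Hence, for a signed measure $\nu$ with Schwartz density,
$$\iint k(a-a')\,d\nu\,d\nu=\frac1{d-2}\int_0^\infty\operatorname*{avg}_{|\xi|^2=2z}|\hat\nu(\xi)|^2\,e^{-(n-2)z}\,dz.\tag{15}$$
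The constant is fixed by $\nu=\gamma_1$, for which the left side is $\mathbb E|T|^{-2}=1/\{n(d-2)\}$.

### D.5 Dimension four with at least three agents

Put $\alpha=1/(n-1)\le\frac12$. Equation (14) reads
$$\int k_\ell(r,r)\,e^{-r^2/(2v)}\frac{da}{4\pi^2}=\frac{v\,p_v^{\ell+1}}{2(\ell+1)},\qquad\text{with}\quad v\,\partial_vp_v=\frac{p_v(1-p_v)}{1+p_v}.$$
At $v=1/(1-\alpha)$, we have $p_v=\alpha$ and $\mu=r^2e^{-r^2/(2v)}da/(4\pi^2)$. Applying $2v^2\partial_v$ at this point gives
$$t_\ell=\alpha^{\ell+1}\Big\{\frac1{(\ell+1)(1-\alpha)^2}+\frac1{1-\alpha^2}\Big\}.$$
Thus $t_\ell/\alpha\le\frac23$ for $\ell\ge2$ and $t_1\le\frac56$. This proves (C1) and (C3).

Next, $\hat\mu=4v^3(1-vz/2)e^{-vz}$. With $\beta=\alpha+1/\alpha$, Equation (15) gives
$$\frac{\langle1,\mathsf K_01\rangle}{\langle1,1\rangle}=2v^2\Big(\frac1\beta-\frac1{\beta^2}+\frac1{2\beta^3}\Big).$$
The left side of (C2) is therefore
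$$\frac{\alpha^2(3-3\alpha+6\alpha^2-2\alpha^3+2\alpha^4)}{(1-\alpha)^2(1+\alpha)(1+\alpha^2)^3}.$$
It equals $368/375$ at $n=3$. For $n\ge4$ it is at most $3\alpha^2/(1-\alpha)^2\le\frac34$.

For (C4), take $c=\alpha$. Since $w_6=1-(1-e^{-y})/y$,
$$(w_6-\alpha)^2e^y=(1-\alpha)^2e^y-2(1-\alpha)\frac{e^y-1}y+\frac{e^y-2+e^{-y}}{y^2}.$$
The variable $y/\alpha$ has density $xe^{-x}$, so the expectation is
$$1-2-\frac{\log(1-\alpha^2)}{\alpha^2}\le\frac{\alpha^2}{2(1-\alpha^2)}\le\frac23\alpha^2 .$$
The left side of (C4) is at most $\frac{11}9n\alpha^2\le\frac{11}{12}$.

### D.6 Dimension five with two agents

Here $k(x)=|x|^{-2}$, so $k_\ell(r,r)$ is proportional to $r^{-2}$. Since $\mathbb Er^{-2}=\frac13$ and $\langle e,e\rangle=\mathbb Eh=6$, Equation (14) gives
$$t_\ell=\frac9{(\ell+1)(\ell+2)}.$$
This proves (C1).

We have $\hat\mu=(4z^2-30z+40)e^{-z}$, so $\langle1,1\rangle=40$. Equation (15) gives
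$$\langle1,\mathsf K_01\rangle=\frac13\int_0^\infty(4z^2-30z+40)^2e^{-2z}\,dz=\frac{427}3.$$
The left side of (C2) is $\frac92-\frac{427}{120}=\frac{113}{120}$.

The measure $eH_1\mu$ has Fourier transform $i\sqrt5\,\xi_1(8-2z)e^{-z}$. Hence
$$\langle e,\mathsf K_1e\rangle=\frac13\int_0^\infty2z(8-2z)^2e^{-2z}\,dz=\frac{19}3.$$
The left side of (C3) is $\frac32-\frac{19}{30}=\frac{13}{15}$.

For (C4), take $c=\frac25$. Equation (12) gives $0\le w_7\le r^2/(r^2+3)$. Thus $w_7\le0.8$ for $r^2\le12$, $w_7\le0.9$ for $r^2\le20$, and $w_7\le1$ always. It follows that $(w_7-\frac25)^2\le\frac4{25}+\frac{r^2}{100}$ for every $r$. Hence $\mathbb E[(w_7-\frac25)^2h]\le\frac{34}{25}$, and the left side of (C4) is at most $2(\frac4{25}+\frac{34}{100})=1$.

Lemma 6 and Appendix D.1 now give $\Gamma=1$ for all $d\ge4$ with $(n,d)\ne(2,4)$.

### D.7 The exceptional pair

Let $(n,d)=(2,4)$, and let $\gamma$ denote the standard Gaussian density. Choose a nonzero smooth function $u(a)=u_0(r)\omega_1\omega_2$ with compact support away from the origin. For $t>0$, put $\psi(a)=u(a/t)/\gamma(a)$ and $g=\psi a/r^2\in\mathcal G_4$. For $\Psi=\psi(a_1)+\psi(a_2)$, the identity $1-w_4=4\pi^2\gamma$ gives
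$$\frac12\,\mathbb E\frac{\Psi^2}{|T|^2}-\|g\|^2=t^6\iint\frac{u(a)u(a')}{|a+a'|^2}\,da\,da'-4\pi^2t^2\int\frac{u^2}{r^2}\,da .$$
Since $u$ is even, Equation (15) shows that the double integral is positive. So the right side is positive for large $t$.

Fix such a $t$ and take the bounded payoff $Q=\Psi\min(|T|^{-2},M)$. For large $M$, the number $N_M=\mathbb E[Q\Psi]$ exceeds $2\|g\|^2$. Taking $B=0$ gives $R\le N_M$, while Equation (9) gives $L\ge N_M^2/(2\|g\|^2)>N_M$. Hence $\Gamma>1$, which completes the proof of Theorem 5. □
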